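# The Limit Case for Autonomous Dirichlet Problems and Complex Moments of Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the limit case of the linking theorem can hold on all small spheres for the Dirichlet problem $-\Delta u=g(u)$, with $g$ odd and not linear near the origin. At a simple eigenvalue with eigenfunction $\varphi$, the answer depends on the zeros of $\int_\Omega|\varphi|^{2+\zeta}dx$. Under a Morse-type condition on $\varphi$, no such $g$ is of class $C^\infty$. For the mountain pass geometry on a smooth convex domain, the zeros give the exact threshold for the order of vanishing of the nonlinear part, within a class of nonlinearities that are smooth off the origin. The threshold is zero for balls of dimension $2$ to $6$ and tends to infinity with the dimension. On suitable cylinders in $\mathbb R^N$, $N\ge3$, examples of any finite smoothness exist for every linking dimension.

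**Mathematics Subject Classifications.** 35J61, 35J20, 35R30, 58E05.

**Key words.** limit case, linking, inverse bifurcation problem, Mellin transform.

## 1. Introduction

This paper is about which autonomous boundary value problems fall under the limit case of the minimax principle.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain which is either smooth or a cylinder with smooth cross-section. The space $H^1_0(\Omega)$ carries the norm $\|u\|=\|\nabla u\|_{L^2}$, and $\lambda_1<\lambda_2\le\cdots$ are the Dirichlet eigenvalues. Fix $k\ge0$ such that $\lambda=\lambda_{k+1}$ is **simple**, and take an eigenfunction $\varphi$ with $\max\varphi=\max|\varphi|=1$. Let $V$ be spanned by the first $k$ eigenfunctions, and let $W=V\oplus\mathbb R\varphi$. We study

$$-\Delta u=g(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{P}$$

under the hypothesis

$(\mathrm H_g)$ $g\in C^1(\mathbb R)$ is odd, and $|g(t)|\le C(1+|t|^{q_0})$ for some $q_0>1$ with $(N-2)q_0<N+2$.

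The energy is $f(u)=\frac12\|u\|^2-\int_\Omega\int_0^{u(x)}g(t)\,dt\,dx$. For $0<s<\rho$, the sets

$$Q=(V\cap\overline B_\rho)\oplus[0,\rho\varphi/\|\varphi\|],\qquad S_s=\partial B_s\cap V^\perp$$

link (Rabinowitz [8]). The choice $k=0$ gives the mountain pass geometry. With $\Gamma=\{\gamma\in C(Q,H^1_0(\Omega)):\gamma|_{\partial Q}=id\}$ we therefore have

$$a(s):=\inf_{S_s}f\ \le\ c:=\inf_{\gamma\in\Gamma}\max_Qf\circ\gamma .\tag{1}$$

**DEFINITION 1.** The function $g$ is *in the limit case* if there are $0<r<\rho$ such that $f\le0$ on $\partial Q$ and $a(s)=c=0$ for all $s\in\,]0,r]$.

Equality in (1) was studied by Pucci and Serrin [7] and by Ghoussoub and Preiss [2]. We use the following special case of a result in [5], restated as Theorem 1 in [6].

**THEOREM 1** (Marano and Motreanu). *Let $f$ be of class $C^1$, with $f\le a(s)=c$ on $\partial Q$. Suppose that every sequence with $d(u_n,S_s)\to0$, $f(u_n)\to c$ and $f'(u_n)\to0$ has a convergent subsequence. Then $S_s$ contains a critical point at level $c$.*

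Since $S_s$ is bounded, $(\mathrm H_g)$ implies this compactness condition. So in the limit case (P) has a solution on every small sphere. Motreanu and Motreanu [6, Remark 2 and Example 1] exhibit this phenomenon, but their potential is nonlocal: it acts separately on three spectral components of $u$. We ask whether a local autonomous equation can do the same without being linear near $0$.

The answer is expressed through

$$Z(\zeta)=\int_\Omega|\varphi|^{2+\zeta}dx,\qquad \beta_*=\sup\big(\{0\}\cup\{\operatorname{Re}\zeta:\ \operatorname{Re}\zeta>0,\ Z(\zeta)=0\}\big).$$

**DEFINITION 2.** The function $g$ *has order* $\beta>0$ if it is $C^\infty$ on $]0,\infty[$ and $p(y)=e^{-y}g(e^y)-g'(0)$ satisfies $p^{(j)}(y)=O(e^{\beta y})$ as $y\to-\infty$, for every $j\ge0$.

Such a $g$ belongs to $C^m(\mathbb R)$ for all integers $m<1+\beta$. We need two conditions on the eigenfunction.

$(\varphi_1)$ The critical points of $\varphi$ at which $\varphi\ne0$ are nondegenerate, and some vector field $Y\in C^\infty(\overline\Omega)$ satisfies $Y\cdot\nabla\varphi=\varphi$ near $\{x\in\overline\Omega:\varphi(x)=0\}$.

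$(\varphi_2)$ Either $k=0$, $\Omega$ is smooth and $D=\Omega$; or $\Omega=\omega\times]0,(k+1)\ell[$ with $\pi^2/\ell^2<\lambda_2(\omega)-\lambda_1(\omega)$, and $D=\omega\times]0,\ell[$. Moreover, $\varphi|_D$ is positive and has a unique maximum point $x_0$, which is nondegenerate.

For the cylinder in $(\varphi_2)$, $\varphi=\psi(x')\sin(\pi x_N/\ell)$, where $\psi$ is the first eigenfunction of $\omega$. Both conditions hold for $k=0$ on every smooth convex domain. Indeed, $-\log\varphi$ then has positive definite Hessian [1, 4], and Hopf's lemma allows $Y=\varphi\nabla\varphi/|\nabla\varphi|^2$ near $\partial\Omega$.

The closest earlier work concerns the recovery of a nonlinearity from its bifurcation diagram. In one dimension, an odd isochronous force is linear (Urabe [11]). Iwasaki and Kamimura [3] treat a one-dimensional inverse bifurcation problem by means of an integral equation of Abel type, and our convolution equation is in the same spirit. In higher dimensions, Shibata [10] proves that the $L^2$-bifurcation curve determines $h$ in $-\Delta u+h(u)=\mu u$, under hypotheses that include strict monotonicity of $h(t)/t$. Stationary phase at the maximum of $\varphi$ was used for resonant branches by Schaaf and Schmitt [9]. We assume no monotonicity. To our knowledge, both the threshold $\beta_*$ and the nonlinear examples below are new.

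Section 2 shows that, under $(\varphi_1)$, a function in the limit case is linear near $0$ if it is $C^\infty$ or has order $\beta>\beta_*$. Section 3 constructs, under $(\varphi_2)$, nonlinear examples of every order $\beta<\beta_*$. Section 4 locates zeros of $Z$ for balls and cylinders. We do not treat multiple eigenvalues, non-odd $g$, or the endpoint $\beta=\beta_*$.

## 2. A Rigidity Principle

We begin with a lower bound for $Z$.

**LEMMA 1.** *Assume $(\varphi_1)$. Then $\beta_*<\infty$, and for each $\beta'>\beta_*$ there is $C$ such that $|Z(\zeta)|\ge C^{-1}|\zeta|^{-N/2}$ whenever $\operatorname{Re}\zeta\ge\beta'$.*

*Proof.* Put $z=2+\zeta$, with $\operatorname{Re}z\ge2$, and split $\int|\varphi|^z$ by a fine partition of unity. Consider one piece $\int\chi|\varphi|^z$.

Suppose first that the support of $\chi$ is close to the zero set or contains no critical point. On it there is a smooth field with $Y\cdot\nabla\varphi=\varphi$, so
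$$\int\chi|\varphi|^z=-z^{-1}\int\operatorname{div}(\chi Y)|\varphi|^z .$$
By iteration this piece is $O(|z|^{-n})$ for all $n$.

Finitely many critical points remain. Near one with $|\varphi|=1$, the Morse lemma gives a Gaussian integral, equal to $z^{-N/2}(c_i+O(|z|^{-1}))$ with $c_i>0$. Near one with $0<|\varphi|<1$, each derivative of the amplitude $\chi|\varphi|^{\operatorname{Re}z}$ is $O(e^{-\delta\operatorname{Re}z})$ for some $\delta>0$. Stationary phase in $\operatorname{Im}z$ bounds that piece by $Ce^{-\delta\operatorname{Re}z}(1+|\operatorname{Im}z|)^{-N/2}$.

Thus $z^{N/2}Z(\zeta)$ is bounded by some $M$ for $\operatorname{Re}\zeta\ge0$, and it tends uniformly to a positive constant as $\operatorname{Re}\zeta\to\infty$. In particular $\beta_*<\infty$. The function $\log(2M/|z^{N/2}Z(\zeta)|)$ is positive and harmonic for $\operatorname{Re}\zeta>\beta_*$, and bounded for large $\operatorname{Re}\zeta$. By Harnack's inequality it is bounded for $\operatorname{Re}\zeta\ge\beta'$. □

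**THEOREM 2.** *Assume $(\varphi_1)$ and $(\mathrm H_g)$, and let $g$ be in the limit case. If $g$ has order $\beta>\beta_*$, or if $g\in C^\infty(\mathbb R)$, then $g(t)=\lambda t$ near $0$.*

*Proof.* We have $f(u)=\frac12(\|u\|^2-g'(0)\|u\|_{L^2}^2)+o(\|u\|^2)$. Hence $a(s)=0$ for small $s$ forces $g'(0)=\lambda$. Put $h(t)=g(t)-\lambda t$.

For each small $s>0$, Theorem 1 gives a solution $u$ with $\|u\|=s\|\varphi\|$. Elliptic regularity gives $\|u\|_\infty\le Cs$, and testing with $\varphi$ gives

$$\int_\Omega h(u)\varphi\,dx=0.\tag{2}$$

As $g$ is odd, we may write $u=t\varphi+w$ with $t\ge0$ and $w\perp\varphi$. Since $\lambda$ is simple, $\|w\|+\|w\|_\infty\le C\|h(u)\|_\infty$. Also $|t-s|\le C\|w\|$. So $d:=\|u-s\varphi\|_\infty$ satisfies $d\le C\|h(s\varphi)\|_\infty+o(1)d$, which yields

$$d\le C\sup_{|t|\le s}|h(t)|=o(s).\tag{3}$$

Suppose that $g$ has order $\beta>\beta_*$. Then $h(t)=tp(\log|t|)$. For $y\le0$ set
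$$\|v\|_y=\sup_{y'\le y}e^{-\beta y'}|v(y')|,\qquad q(y)=\int_\Omega p(y+\log|\varphi|)\,\varphi^2dx .$$
All derivatives of $p$ and $q$ have finite $\|\cdot\|_0$ norm. The Landau–Kolmogorov inequality on a half-line, applied to $e^{-\beta y}p$ and $e^{-\beta y}q$, gives

$$\|p^{(j)}\|_y\le C_j\|p\|_y^{0.9},\qquad\|q^{(j)}\|_y\le C_j\|q\|_y^{0.9},\tag{4}$$

with $C_j$ independent of $y$.

Let $s=e^y$ be small. By (3), $d\le Cs^{1+\beta}\|p\|_y$. Using $h'=(p+p')(\log|t|)$, $|h''(t)|\le C/|t|$ and (4), we obtain
$$\sup_{|t|\le s+d}|h'(t)|\le s^\beta(\|p\|_y+\|p'\|_y)+Cd/s\le Cs^\beta\|p\|_y^{0.9}.$$
By (2), $sq(y)=\int(h(s\varphi)-h(u))\varphi\,dx$. Therefore, for all sufficiently negative $y$,

$$\|q\|_y\le Ce^{\beta y}\|p\|_y^{1.9}.\tag{5}$$

Next we recover $p$ from $q$. We have $q=\mathfrak m*p$, where $\mathfrak m$ is the image of $\varphi^2dx$ under $-\log|\varphi|$. This measure lives on $[0,\infty[$ and has Laplace transform $Z$. Fix $\beta'\in\,]\beta_*,\beta[$ and $n=N+2$. By Lemma 1, $1/(\zeta^nZ(\zeta))$ is the Laplace transform of a continuous function $\mathcal E$, supported in $[0,\infty[$, with $|\mathcal E(y)|\le Ce^{\beta'y}$. Then $\mathcal E*\mathfrak m=y_+^{n-1}/(n-1)!$, and hence $p=\mathcal E*q^{(n)}$. Together with (4) and (5), this gives
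$$\|p\|_y\le C\|q^{(n)}\|_y\le Ce^{0.9\beta y}\|p\|_y^{1.71}.$$
Since $\|p\|_y\le\|p\|_0<\infty$, we conclude that $\|p\|_y=0$ for sufficiently negative $y$.

Finally let $g\in C^\infty(\mathbb R)$. Suppose that $h(t)=\kappa t^j+o(t^j)$ with $\kappa\neq0$. Then $j$ is odd, and (2) and (3) give $\kappa\int\varphi^{j+1}=0$, which is impossible. So $h$ vanishes to infinite order at $0$. Then $g$ has every order, and the first case applies. □

## 3. Nonlinear Problems in the Limit Case

Throughout this section we assume $(\varphi_2)$ and fix $0<\beta<\beta_*$.

Take a zero $\zeta_0$ of $Z$ with $\operatorname{Re}\zeta_0>\beta$. In the sector $|\arg z|\le|\arg\zeta_0|$, Laplace's method shows that $z^{N/2}Z(z)$ has a positive limit at infinity. So the sector contains finitely many zeros. Let $\zeta$ be one with largest real part. It is not real.

For $\alpha\in\mathbb N^2\setminus\{0\}$ put $|\alpha|=\alpha_1+\alpha_2$ and $\zeta_\alpha=\alpha_1\zeta+\alpha_2\bar\zeta$. These points lie in the sector, so

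$$Z(\zeta_\alpha)=0\ \text{ if }|\alpha|=1,\qquad|Z(\zeta_\alpha)|\ge C^{-1}|\alpha|^{-N/2}\ \text{ if }|\alpha|\ge2.\tag{6}$$

We look for a nonlinear term of the form
$$h_A(t)=\sum_\alpha A_\alpha t^{1+\zeta_\alpha},\qquad0\le t\le1 .$$
The small divisors in (6) cause a loss of derivatives, which identity (8) below will compensate.

Let $\mathcal A_j$ be the space of complex sequences with $\|A\|_j=\sum|\alpha|^j|A_\alpha|<\infty$. Put $(\theta A)_\alpha=\zeta_\alpha A_\alpha$. Call $A$ *real* if $A_{(\alpha_2,\alpha_1)}=\overline{A_{(\alpha_1,\alpha_2)}}$.

**LEMMA 2.** *On a ball around $0$ in $\mathcal A_2$ there are holomorphic functions $\mu$, $K_\alpha$, $R_\alpha$, with $\mu(0)=0$, having the following properties.*

(i) *For real $A$, the number $\mu(A)$ is real, and there is $U=U(A)\in C^2(\overline D)$ with $0<U\le1$ in $D$ and*
$$\Delta U+(\lambda-\mu(A))U+h_A(U)=0\ \text{ in }D,\qquad U=0\ \text{ on }\partial D.\tag{7}$$
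*The map $A\mapsto U(A)\in C^1(\overline D)$ is of class $C^1$, and $U(0)=\varphi$.*

(ii) *With $\Theta(A)=\mu'(A)\theta A$,*
$$\frac{\partial\mu}{\partial A_\alpha}=K_\alpha+\Theta R_\alpha,\qquad|K_\alpha|\le C|\alpha|^{-N/2},\qquad K_\alpha(0)=\frac{Z(\zeta_\alpha)}{Z(0)}.\tag{8}$$

*Proof.* Consider the spaces of complex functions
$$F=\{v\in C^{0,1/2}(\overline D):v|_{\partial D}=0\},\qquad E=\{v\in C^{2,1/2}(\overline D):v,\Delta v\in F\}.$$
By Schauder theory, $\Delta:E\to F$ is an isomorphism. For a cylinder one first reflects oddly in $x_N$. Thus $\Delta+\lambda$ has kernel $\mathbb C\varphi$ and range $\{v:\int_Dv\varphi=0\}$.

Hopf's lemma gives $|v|\le C\|v\|_E\,\varphi$ for $v\in E$. In the cylinder we use here that $\partial v/\partial x_N$ vanishes on the lateral boundary.

Let $E_0=\{v\in E:v(x_0)=0,\ \nabla v(x_0)=0\}$. By $(\varphi_2)$, $-\log\varphi\ge C^{-1}|x-x_0|^2$. So for small $v\in E_0$ the function $w=\varphi+v$ satisfies
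$$|\log(w/\varphi)|\le C\|v\|_E|x-x_0|^2\le C'\|v\|_E\,|\log\varphi| .$$
Since $|\zeta_\alpha|\le C\operatorname{Re}\zeta_\alpha$, on a fixed ball of $E_0$ we get

$$|w^{\zeta_\alpha}|\le\varphi^{\operatorname{Re}\zeta_\alpha/2}\le\exp(-C^{-1}|\alpha|\,|x-x_0|^2).\tag{9}$$

Hence $\|w^{1+\zeta_\alpha}\|_{C^1}\le C|\alpha|$. The map $(A,v)\mapsto h_A(w)\in F$ is therefore locally bounded and pointwise holomorphic, so it is holomorphic near $0\in\mathcal A_1\times E_0$.

The maximum point must be allowed to move. Take $\chi\in C_c^\infty(D)$ equal to $1$ near $x_0$. For small $\xi\in\mathbb R^N$ put
$$T_\xi(x)=x+\chi(x)\xi,\qquad\Delta_\xi w=(\Delta(w\circ T_\xi^{-1}))\circ T_\xi .$$
The coefficients of $\Delta_\xi$ are rational in $\xi$, so $\xi$ may be complex. Consider the equation
$$\Delta_\xi w+(\lambda-\mu)w+h_A(w)=0$$
for $(v,\xi,\mu)\in E_0\times\mathbb C^N\times\mathbb C$. Its linearization at the origin is
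$$(v,\xi,\mu)\mapsto(\Delta+\lambda)(v-\chi\,\xi\cdot\nabla\varphi)-\mu\varphi .$$
This is an isomorphism onto $F$, because nondegeneracy of $x_0$ gives $E=E_0\oplus\{\chi\,\xi\cdot\nabla\varphi:\xi\in\mathbb C^N\}\oplus\mathbb C\varphi$. The implicit function theorem yields $v,\xi,\mu$ as holomorphic functions of $A\in\mathcal A_1$. By uniqueness they are real for real $A$. Then $U=w\circ T_\xi^{-1}$ satisfies (i), the bound $U\le1$ coming from (9).

For real $A\in\mathcal A_2$ and real $B\in\mathcal A_1$, put $U_B=U'(A)B$ and $L=\Delta+\lambda-\mu+h_A'(U)$. From (7) we have, in the weak sense,
$$LU_B=(\mu'(A)B)\,U-h_B(U),\qquad LU=h_{\theta A}(U).$$
Thus $\dot U:=U+U_{\theta A}$ satisfies $L\dot U=\Theta U$. Since $L$ is symmetric,

$$(\mu'(A)B)\int_DU\dot U=\int_Dh_B(U)\dot U+\Theta\int_DUU_B.\tag{10}$$

Change variables by $T_\xi$ in these integrals. We have $U\circ T_\xi=w$ and
$$U_B\circ T_\xi=w'(A)B-\chi\,\nabla w\cdot(DT_\xi)^{-1}\xi'(A)B .$$
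Every term of (10) is now holomorphic in $A\in\mathcal A_2$ and complex linear in $B$. Hence (10) also holds for complex $A$ and $B$.

Let $B$ be the $\alpha$th unit vector, and divide by $\int U\dot U$, which is close to $\int_D\varphi^2$. This gives the identity in (8), with $K_\alpha=\int U^{1+\zeta_\alpha}\dot U/\int U\dot U$, both integrals being read after the change of variables. The bound on $K_\alpha$ follows from (9). □

For $X\in\mathbb C^2$ write $A[X]=(A_\alpha X^\alpha)_\alpha$.

**LEMMA 3.** *Let $P=N+10$. For every small $\varepsilon>0$ there is a real sequence $A$ such that $A_{(1,0)}=A_{(0,1)}=\varepsilon$, $|A_\alpha|\le\varepsilon|\alpha|^{-P}$ for all $\alpha$, and $\mu(A[X])=0$ for $|X_1|,|X_2|<1$.*

*Proof.* Let $A^m$ denote the truncation of $A$ to $|\alpha|\le m$, and let $[\,\cdot\,]_\alpha$ denote the Taylor coefficient of $X^\alpha$. Constants below do not depend on $\varepsilon$, $m$ or $n$.

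Suppose that $A^m$ obeys the required bounds. Since $(3j)^{1/j}$ decreases for $j\ge1$, on the polydisc $|X_i|\le(3m)^{(P-5)/m}$ we have $|X^\alpha|\le(3|\alpha|)^{P-5}$ for $|\alpha|\le m$. On that polydisc, therefore,
$$\|A^m[X]\|_2\le3^{P-5}\varepsilon\sum_\alpha|\alpha|^{-3}=:C_0\varepsilon .$$
For any holomorphic $\Xi$, Cauchy's inequalities give

$$\big|[\Xi(A^m[X])]_\alpha\big|\le(3m)^{-(P-5)|\alpha|/m}\sup_{\|B\|_2\le C_0\varepsilon}|\Xi(B)|.\tag{11}$$

We proceed by induction on $n\ge2$. Assume that $A^{n-1}$ obeys the bounds and that $\mu(A^{n-1}[X])=O(|X|^n)$. For $n=2$ this follows from (6) and (8).

Let $m=\lfloor n/2\rfloor$. Then $\mu(A^m[X])=O(|X|^{m+1})$, and so
$$\Theta(A^m[X])=(\zeta X_1\partial_{X_1}+\bar\zeta X_2\partial_{X_2})\,\mu(A^m[X])=O(|X|^{m+1}).$$
As $2m+2>n$, Taylor's formula and (8) give
$$\mu(A^n[X])=\mu(A^m[X])+\sum_{m<|\alpha'|\le n}A_{\alpha'}X^{\alpha'}K_{\alpha'}(A^m[X])+O(|X|^{n+1}).$$
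The terms of degree $n$ vanish exactly when, for all $|\alpha|=n$,

$$-K_\alpha(0)A_\alpha=[\mu(A^m[X])]_\alpha+\sum_{m<|\alpha'|<n}A_{\alpha'}\,[K_{\alpha'}(A^m[X])]_{\alpha-\alpha'},\tag{12}$$

where only $\alpha'\le\alpha$ contribute. By (6), this determines $A_\alpha$.

Apply (11) to $\Xi(B)=\mu(B)-\mu'(0)B$. Since $2m\le n\le3m$, the first term on the right of (12) is at most $C\varepsilon^2n^{-2(P-5)}$.

In the sum, $j=|\alpha-\alpha'|$ lies between $1$ and $m$, and the bracket depends only on $A^j$. Apply (11) with $j$ in place of $m$ and with $\Xi=K_{\alpha'}-K_{\alpha'}(0)$. By (8) and the Schwarz lemma, the bracket is at most $C\varepsilon n^{-N/2}j^{5-P}$. Since $|A_{\alpha'}|\le C\varepsilon n^{-P}$ and $\sum(j+1)j^{5-P}<\infty$, the sum is at most $C\varepsilon^2n^{-P-N/2}$.

Using (6) again, we find
$$|A_\alpha|\le C\varepsilon^2\big(n^{N/2+10-2P}+n^{-P}\big)\le\varepsilon n^{-P}$$
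for small $\varepsilon$. This closes the induction.

The recursion has a unique solution and is invariant under conjugation combined with the exchange of indices. So $A$ is real. Finally, $\mu(A[X])$ is holomorphic in the unit polydisc and has zero Taylor series. □

**THEOREM 3.** *Assume $(\varphi_2)$ and $0<\beta<\beta_*$. Then there is a globally Lipschitz function $g$ of order $\beta$, satisfying $(\mathrm H_g)$, which is in the limit case and is not linear on any neighborhood of $0$.*

*Proof.* Take $A$ from Lemma 3. For $0<s<1$ put $u_s=sU(A[(s^\zeta,s^{\bar\zeta})])$, and put $u_0=0$. By (7),
$$-\Delta u_s=\lambda u_s+h_A(u_s),\qquad0<u_s\le s\quad\text{in }D .$$
Moreover, $\partial_su_s\to\varphi$ in $C^1(\overline D)$ as $s\to0$. In the cylindrical case, extend $u_s$ to $\Omega$ by odd reflections. Its Fourier series in $x_N$ then contains only the functions $\sin(n\pi x_N/\ell)$. So $u_s\in V^\perp$ in both cases.

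Choose $\eta>0$ with $2\eta<\lambda_{k+2}-\lambda$ and, if $k\ge1$, with $2\eta<\lambda-\lambda_k$. For small $\varepsilon$, cutting off $h_A$ gives an odd function $h_0\in C^1(\mathbb R)$, smooth off $0$, with $h_0=h_A$ on $[0,1/4]$ and $|h_0'|\le\eta/4$. Let $f_0$ be the energy of $\lambda t+h_0(t)$. The $u_s$ with $s\le1/4$ form a differentiable curve of critical points of $f_0$ issuing from $0$. Hence $f_0(u_s)=0$.

For small $s$ we can reparametrize this curve as $u_s=t\varphi+w_t$, with $w_t\in W^\perp$ continuous in $t$ and $\|w_t\|=o(t)$. Fix $\rho>0$ so small that, for $0\le t\le\rho/\|\varphi\|$, this representation is valid, $s\le1/4$, and
$$\|w_t\|^2\le\frac\eta{8\lambda}\|t\varphi\|^2 .$$
Then fix $\delta\in\,]0,1/4[$ with $2\delta^2|\Omega|\le\rho^2/(64\lambda)$.

Let $h_1$ be odd and smooth, with $0\le h_1'\le\eta$, $h_1=0$ on $[0,\delta]$ and $h_1'=\eta$ on $[2\delta,\infty[$. Define
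$$g(t)=\lambda t+h_0(t)+h_1(t).$$
For sufficiently negative $y$,
$$p(y)=\sum A_\alpha e^{\zeta_\alpha y}=2\varepsilon\operatorname{Re}e^{\zeta y}+O(e^{2y\operatorname{Re}\zeta}).$$
So $g$ has order $\beta$ and is not linear near $0$.

Since $g'<\lambda_{k+2}$, the functional $f$ is convex along $W^\perp$. For $s\le\delta$, the points $\pm u_s$ are critical for $f$ at level $0$. Hence $f\ge0$ on $t\varphi+W^\perp$ for small $|t|$. Every small sphere $S_s$ meets the curve, so $a(s)=0$ for small $s$.

It remains to find $\gamma\in\Gamma$ with $f\circ\gamma\le0$. The primitive of $h_0+h_1$ is at least $\eta t^2/8-2\eta\delta^2$. Thus

$$f(z+w)\le\frac12\|w\|^2-\frac\eta{8\lambda}\|z\|^2+2\eta\delta^2|\Omega|,\qquad z\in W,\ w\in W^\perp.\tag{13}$$

Take a continuous $\chi:[0,\infty[\,\to[0,1]$ equal to $1$ on $[0,\rho/2]$ and to $0$ on $[\rho,\infty[$. For $z=v+t\varphi\in Q$, with $v\in V$, set $\gamma(z)=z+\chi(\|z\|)w_t$. On $\partial Q$ either $t=0$ or $\|z\|\ge\rho$, so $\gamma\in\Gamma$.

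If $\|z\|\ge\rho/2$, then (13) and the choices of $\rho$ and $\delta$ give $f(\gamma(z))\le0$. Otherwise $\gamma(z)=v+u_s$. Since $f\le f_0$ and $f_0$ is concave along $V$,
$$f(\gamma(z))\le f_0(v+u_s)\le f_0(u_s)=0 .$$
So $f\le0$ on $\partial Q$, and (1) gives $c=0$. □

*Remark 1.* For $k=0$ on a smooth convex domain, Theorems 2 and 3 both apply. Nonlinear examples exist for every order below $\beta_*$ and for no order above it.

*Remark 2.* Let $k=0$ and $h=-h_A$. The positive branch of $-\Delta u+h(u)=\mu u$ is vertical near its bifurcation point, exactly as for $h=0$. So when $(\varphi_2)$ holds and $\beta_*>0$, the local bifurcation diagram does not determine $h$, whichever norm is used to draw it. There is no conflict with [10], since $h(t)/t$ oscillates.

## 4. Applications to Balls and Cylinders

A ball with $k=0$ satisfies $(\varphi_1)$ and $(\varphi_2)$. Here the answer depends on the dimension.

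**THEOREM 4.** *Let $\Omega$ be a ball in $\mathbb R^N$ and let $k=0$.*

(i) *If $2\le N\le6$, then $\beta_*=0$. Thus every $g$ which satisfies $(\mathrm H_g)$, has some positive order and is in the limit case is linear near $0$.*

(ii) *$\beta_*\to\infty$ as $N\to\infty$. Thus, given $m\geq1$, for all large $N$ there is $g\in C^m(\mathbb R)$ satisfying $(\mathrm H_g)$ which is in the limit case and is not linear near $0$. No such $g$ is of class $C^\infty$.*

*Proof.* By Theorems 2 and 3, only the assertions on $\beta_*$ need proof. Let $\nu=N/2-1$, and let $j=j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. By scaling we take the radius to be $j$. Then
$$\varphi(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r)=\prod_n(1-r^2/j_n^2),\qquad\varphi''+\frac{N-1}r\varphi'+\varphi=0 .$$
Up to a constant factor, $Z(z-2)$ equals $I(z)=\int_0^j\varphi^zr^{N-1}dr$.

(i) Put $y=-\log\varphi$, $t=r^2$ and $\kappa=-r\varphi/\varphi'$. Since $1/\kappa=\sum2/(j_n^2-t)$, the function $\kappa$ decreases from $N$ to $0$. With a dot for $d/dt$, the differential equation gives
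$$\dot y=\frac1{2\kappa},\qquad2t\dot\kappa=\kappa(N-\kappa)-t,\qquad-\frac12\le\dot\kappa<0 .$$
Define
$$m_0=r^{N-2}\kappa,\qquad m_1=\frac{dm_0}{dy}+m_0=r^{N-4}\kappa^2(2N-2-\kappa),$$
$$m_2=\frac{dm_1}{dy}+2m_1=r^{N-6}\kappa^3(B+t),$$
where $B=(N-4)(2N-2-\kappa)+(N-\kappa)(4N-4-3\kappa)$.

The Laplace transform of $m_0$ in $y$ is $I(z)$. Integration by parts shows that the transform of $m_1$ is $(z+1)I(z)$ if $N\ge3$, and that of $m_2$ is $(z+1)(z+2)I(z)$ if $N\ge5$.

A positive, strictly decreasing, integrable function has nonzero sine transform at every nonzero frequency. So $I$ has no zero with $\operatorname{Re}z\ge2$ once the appropriate function $e^{-2y}m_i$ is positive and strictly decreasing.

For $N=2$ we have $m_0=\kappa$, and for $N=4$ we have $m_1=\kappa^2(6-\kappa)$. Both decrease. For $N=3$,
$$\frac d{dt}\log(e^{-2y}m_1)=-\frac1\kappa-\frac1{2t}+\dot\kappa\Big(\frac2\kappa-\frac1{4-\kappa}\Big)\le-\frac13+\frac16<0 .$$
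For $N=5,6$ put $M=3B+\kappa\,dB/d\kappa$. In both cases $B>0$, and
$$\kappa(B+t)\frac d{dt}\log(e^{-2y}m_2)\le-B-t+\kappa+\frac{(N-6)\kappa(B+t)}{2t}+\frac12\max(0,-M).\tag{14}$$

If $N=6$, then $B=140-40\kappa+3\kappa^2\ge8>\kappa$ and $2(B-\kappa)+M=700-242\kappa+21\kappa^2>0$. So the right side of (14) is negative.

If $N=5$, then $B=88-32\kappa+3\kappa^2\ge3$. Also $M=264-128\kappa+15\kappa^2>-9.1$, and $M>0$ for $\kappa\le3$. The right side of (14) is at most $-\frac12-\sqrt{2\kappa B}+\frac12\max(0,-M)$. This is negative for $\kappa\le3$. For $\kappa\ge3$ it is at most $-\frac12-\sqrt{18}+4.55<0$.

(ii) Put $I_N(z)=j^{-N}I(z)$, so that $|I_N|\le1$ for $\operatorname{Re}z\ge0$. We use two classical facts [12, §§8.4, 15.8]: $j/\nu\to1$, and
$$J_\nu(\nu x)^{1/\nu}\to\frac{xe^v}{1+v},\qquad v=\sqrt{1-x^2},\quad0<x<1 .$$
They give $\varphi(jx)^{1/\nu}\to2e^{v-1}/(1+v)$. Since $\varphi$ is monotone, Laplace's principle yields, for real $z>2$,

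$$I_N(z)^{1/\nu}\to\max_{0\le v\le1}(1-v^2)\Big(\frac{2e^{v-1}}{1+v}\Big)^z=\frac4{e^2z}\Big(1-\frac1z\Big)^{1-z}=:\Psi(z).\tag{15}$$

The maximum is attained at $v=1-2/z$. The function $\Psi$ is holomorphic for $\operatorname{Re}z>1$ and tends to $0$ as $|z|\to\infty$.

On the line $\operatorname{Re}z=1$ the behavior is different. The function $\phi_N(t)=\varphi(j-t)/|\varphi'(j)|$ solves
$$\phi_N''-\frac{N-1}{j-t}\phi_N'+\phi_N=0,\qquad\phi_N(0)=0,\quad\phi_N'(0)=1 .$$
So $\phi_N(t)\to te^t$. Integrating the equation for $\varphi$ shows that $\phi_N(t)(1-t/j)^{N-1}$ is a probability density on $[0,j]$. It converges pointwise, hence in $L^1$, to the density $te^{-t}$. Thus, for every real $\tau$,
$$\frac{|I_N(1+i\tau)|}{I_N(1)}\to\Big|\int_0^\infty(te^t)^{i\tau}te^{-t}dt\Big|=\big|\Gamma(2+i\tau)(1-i\tau)^{-2-i\tau}\big|>0 .$$
Put $v_N=\nu^{-1}\log|I_N|$. As $I_N(1)\ge I_N(3)$, we obtain

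$$\liminf_{N\to\infty}v_N(1+i\tau)\ge\log\Psi(3)\qquad\text{for every real }\tau.\tag{16}$$

Suppose that, along a subsequence, $I_N$ has no zero in a fixed half-plane $\operatorname{Re}z>\sigma\ge2$. By Vitali's theorem, (15) then holds locally uniformly in that half-plane.

The functions $v_N$ are subharmonic and nonpositive in the rectangle $]0,\sigma+1[\,\times\,]\tau-1,\tau+1[$. Let $\varpi>0$ be the harmonic measure of its right side at $1+i\tau$. It depends only on $\sigma$. Along the subsequence,
$$\limsup v_N(1+i\tau)\le\varpi\max_{|\tau'-\tau|\le1}\log|\Psi(\sigma+1+i\tau')| .$$
The right side tends to $-\infty$ as $\tau\to\infty$, which contradicts (16). □

*Remark 3.* The proof does not identify the smallest dimension in which a ball has $\beta_*>0$.

In a fixed dimension, zeros can be produced by the shape of the domain. This covers the range $N\ge3$, $k\ge1$ considered in [6], on domains with Lipschitz boundary.

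**THEOREM 5.** *Let $N\ge3$, $k\ge0$ and $m\ge1$. There are a cylinder $\Omega\subset\mathbb R^N$ satisfying $(\varphi_2)$ and a function $g\in C^m(\mathbb R)$ satisfying $(\mathrm H_g)$ which is in the limit case and is not linear near $0$. For $k=0$, a smooth domain with such a $g$ exists in every dimension $N\ge2$.*

*Proof.* Let $d\ge2$. We construct a smooth domain $\omega\subset\mathbb R^d$ whose first eigenfunction has a unique, nondegenerate maximum and for which $\beta_*>m$. This suffices by Theorem 3. For $k=0$ one takes $\Omega=\omega$. In general one takes $d=N-1$ and a sufficiently long cylinder over $\omega$, whose function $Z$ contains that of $\omega$ as a factor.

Fix $\sigma\in\,]0,1[$ with $\log2/\log(1/\sigma)>m+2$. Let $\mathcal B$ be the union of the unit balls centered at $0$ and $\pm4e_1$. Take smooth domains $\omega_n=-\omega_n$ which contain $\mathcal B$ and lie within distance $1/n$ of $\mathcal B\cup[-4e_1,4e_1]$. Let $T_\varrho$, $0.9\le\varrho\le1.1$, be a smooth family of odd diffeomorphisms of $\mathbb R^d$ which fix the middle ball and dilate the outer ones by the factor $\varrho$ about their centers.

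Let $\psi_{n,\varrho}$ be the positive $L^2$-normalized first eigenfunction of $T_\varrho\omega_n$, extended by zero. It is even and depends continuously on $\varrho$. Its eigenvalue is at most $\lambda_1(T_\varrho\mathcal B)$, so the whole family is bounded in $H^1$ and in $L^\infty$.

If $\varrho_n\to\varrho$, any weak $H^1$ limit of $\psi_{n,\varrho_n}$ vanishes almost everywhere outside $T_\varrho\mathcal B$. It is therefore a first eigenfunction of this union of balls. Along the corresponding subsequence, the convergence holds in $L^2$ and locally in $C^2$ inside the balls.

It follows that the ratio $\psi_{n,\varrho}(4e_1)/\psi_{n,\varrho}(0)$ tends to $0$ for $\varrho=0.9$ and to $\infty$ for $\varrho=1.1$. For large $n$, choose $\varrho_n$ for which the ratio equals $\sigma$. Every limit is then nonzero on all three balls, so $\varrho_n\to1$. Hence $\psi_n=\psi_{n,\varrho_n}/\psi_{n,\varrho_n}(0)$ converges to
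$$\psi=\psi_0+\sigma\psi_0(\cdot-4e_1)+\sigma\psi_0(\cdot+4e_1),$$
where $\psi_0$ is the first eigenfunction of the unit ball with $\psi_0(0)=1$.

We have $-\Delta\psi_n\le C$ in the sense of distributions on $\mathbb R^d$. The mean value inequality and the uniform continuity of $\psi$ then give $\limsup_n\sup(\psi_n-\psi)\le0$. So for large $n$ the maximum of $\psi_n$ is attained only near $0$, where its Hessian is negative definite. By evenness, $0$ is the unique maximum point.

Finally,
$$\int\psi_n^z\,dx\to(1+2\sigma^z)\int\psi_0^z\,dx$$
locally uniformly for $\operatorname{Re}z>0$. The limit vanishes at $z=(\log2+i\pi)/\log(1/\sigma)$. By Hurwitz's theorem, $\omega=T_{\varrho_n}\omega_n$ has $\beta_*>m$ for large $n$. □
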